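# The Sampling Cost of the CVaR Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Plain Monte Carlo estimation of the gradient of the Conditional Value at Risk (CVaR) at level $\alpha$ needs more than $1/\alpha$ trajectories. We determine how far this cost can be reduced in a uniformly mixing Markov decision process with an arbitrary state space, given only a black-box simulator. The answer is a Chernoff bound for the tail, divided by $\alpha$, with the tilt capped at a critical value set by the mixing rate. We give an algorithm that attains this cost up to polynomial factors, and show that its exponential rate is optimal on every time-homogeneous instance. The formula has a sharp threshold at a level $\alpha_*$ that is exponentially small in the horizon. For $\alpha\ge\alpha_*$, polynomially many ordinary trajectories suffice to estimate the gradient and to find a stationary policy, even if none of them falls in the tail.

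## 1 Introduction

For a continuous return $R$ with $\alpha$-quantile $\nu$, the CVaR is
$$\Phi=\mathbb E[R\mid R\le\nu].$$
Tamar, Glassner, and Mannor (2015) expressed the gradient of $\Phi$ with respect to a policy parameter as a conditional expectation. Their estimator, `GCVaR`, averages over the worst trajectories in a batch, and it returns zero when the batch size is at most $1/\alpha$. For small $\alpha$ they proposed importance sampling, with transitions modified heuristically using a value function. This leaves a basic question open: how much simulation does a CVaR gradient require, when no model or importance function is supplied?

We answer this question for Markov decision processes (MDPs) of horizon $H$ that forget their state at an exponential rate $\gamma$. The cost is
$$N^*=\frac1\alpha\,\min_{0\le\lambda\le\lambda_*}\mathbb E\,e^{\lambda(\nu-R)},\tag{1}$$
where $\lambda_*$ is, roughly, the tilt at which $\mathbb E e^{-\lambda R}$ falls to $e^{-\gamma H}$. We prove three statements.

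- If the simulator can be restarted from visited states, then $N^*\cdot\mathrm{poly}(H,1/\varepsilon)$ calls give $\Phi$ and $\nabla\Phi$ to accuracy $\varepsilon$ (Theorem 4).
- There is a level $\alpha_*\le e^{-cH}$ at which $N^*$ changes from polynomial to exponential. For $\alpha\ge\alpha_*$ no restarts are needed, and polynomially many ordinary trajectories suffice (Proposition 3 and Theorem 5).
- On every time-homogeneous instance, the exponential rate of $N^*$ is necessary, even for accuracy proportional to $H$ (Theorem 6).

The cap $\lambda_*$ has a simple explanation. Mixing at rate $\gamma$ permits a rarely entered regime that pays almost nothing and survives each step with probability $e^{-\gamma}$. Below $\lambda_*$, such a regime cannot outweigh the fluctuations that are visible in the data. Above $\lambda_*$ it can, and a reliable estimator must rule it out.

**Related Work.** CVaR policy gradients were also developed by Chow and Ghavamzadeh (2014) and Prashanth (2014). Later work improves their sample efficiency by cross-entropy sampling (Greenberg et al. 2022) or quantile gradients (Luo and Delage 2026). Bourigault et al. (2026) obtain asymptotically efficient query allocations for a fixed finite model and a fixed $\alpha$. These works give no polynomial guarantee at exponentially small $\alpha$. Efficient importance samplers for Markov chains, such as that of Dupuis and Wang (2005), use a known kernel.

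Our particle estimator is due to Del Moral and Garnier (2005). Cérou, Del Moral, and Guyader (2011) bound its variance under stability conditions. For small tilts, stability and exact tail asymptotics are known (Kontoyiannis and Meyn 2003), and our Lemmas 8 and 9 are versions of standard Perron–Frobenius and local limit arguments (Bahadur and Rao 1960; Hafouta and Kifer 2018). Estimating large deviations from blocks of data goes back to Duffield et al. (1995), and Rohwer, Angeletti, and Touchette (2015) study its limitations. The product of local ratios in Theorem 5 adapts the correlation decay method of Weitz (2006). To our knowledge, formula (1), its instance-wise optimality, and the resulting guarantees for the CVaR are new.

## 2 A Sample Complexity Formula

### 2.1 Setting

Consider an MDP with standard Borel state and action spaces, and a Markov policy $\pi_\theta$. Both may depend on time. Write $X_t=(s_t,a_t)$ for $1\le t\le H$. Given the path $X$, the rewards $r_t\in[0,1]$ are independent, and the law of $r_t$ depends only on $(t,X_t)$. For an interval $I$ let $R_I=\sum_{t\in I}r_t$, and let $R=R_{[1,H]}$.

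**Assumption 1.** For all $t,k,x,x'$, the laws of $X_{t+k}$ given $X_t=x$ and given $X_t=x'$ are within $Ae^{-\gamma k}$ in total variation, where $\gamma>0$.

**Assumption 2.** Each conditional reward law has a density bounded by $D$.

**Assumption 3.** The score $\psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t)$ is continuous in $\theta$, and $\|\psi_t\|\le1$.

Fix $B\ge1$. Throughout, $c,C>0$ denote constants that depend only on $A,\gamma,D,B$, and we assume
$$H\ge C,\qquad e^{-BH}\le\alpha\le\tfrac14,\qquad \varepsilon,p\in(0,1).$$

Let $\Psi=\sum_t\psi_t$, and define
$$F(y)=\Pr(R\le y),\qquad S(y)=\mathbb E(y-R)^+,\qquad T(y)=\mathbb E[(y-R)^+\Psi].$$
Rockafellar and Uryasev (2000) showed that $\Phi=\max_y\{y-S(y)/\alpha\}$. The maximizer $\nu$ is unique by Proposition 2 below, so Danskin's theorem gives the formula of Tamar et al.:
$$\Phi=\nu-S(\nu)/\alpha,\qquad\nabla\Phi=-T(\nu)/\alpha.\tag2$$

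A *simulator call* either draws $X_1$, or draws a fresh $X_{t+1}$ from a previously generated $X_t$. It returns the new pair with its reward and score. Algorithms know $A,\gamma,D,B$, but not the MDP.

### 2.2 The Critical Tilt

For $\lambda\ge0$ and $1\le i\le j\le H$, set
$$g_{i,j}(x)=\mathbb E[e^{-\lambda R_{(i,j]}}\mid X_i=x],\qquad U(i,j)=\sup g_{i,j},\qquad V(i,j)=\inf g_{i,j}.$$
The *critical tilt* $\lambda_*$ in (1) is the largest $\lambda$ such that
$$U(i,j)\ge e^{-\gamma(j-i)}\quad\text{for all }i<j.$$
Since $e^{-\lambda}\le\mathbb E[e^{-\lambda r_t}|X_t]\le D/\lambda$, we have $\gamma\le\lambda_*\le De^\gamma$. Note that $1\le N^*\le1/\alpha$, and that $N^*$ does not depend on the bounds $A$ and $D$.

Let $\bar\lambda\ge De^\gamma$ be the constant fixed in Appendix A. Our first result shows that, up to the critical tilt, the starting state affects $g_{i,j}$ by only a bounded factor. Moreover, this can be verified on intervals of constant length.

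**Proposition 1.** *There are constants $\delta>0$ and $\ell_0$, and for each $\ell\ge\ell_0$ a number $K(\ell)$ independent of $H$, with the following property. If $\lambda\le\bar\lambda$ and $U(j-\ell,j)\ge e^{-(\gamma+\delta)\ell}$ for all $\ell<j\le H$, then $U(i,j)\le K(\ell)V(i,j)$ for all $i\le j$.*

*Proof.* Let $q_t(x)=\mathbb E[e^{-\lambda r_t}|X_t=x]$. Then
$$e^{-\lambda}\le q_t\le\bar q:=D\int_0^{1/D}e^{-\lambda r}\,dr.$$
Choose $0<\delta\le\gamma/6$ so that $\bar q\le e^{-3\delta}$ whenever $\lambda\ge\gamma/2$. Put $\beta=e^{-\gamma-2\delta}$ if $\lambda\ge\gamma/2$, and $\beta=e^{-\gamma+\delta}$ otherwise. In both cases
$$\beta<1,\qquad\bar qe^{-\gamma}\le\beta e^{-\delta},\qquad U(j-\ell,j)\ge(\beta e^\delta)^\ell.$$
When $\lambda<\gamma/2$, the last inequality follows from $q_t\ge e^{-\gamma/2}$.

For $i+k\le j$ and any $x,x'$, Assumption 1 gives
$$g_{i,j}(x)\le\bar q^k\,\mathbb E[g_{i+k,j}(X_{i+k})|X_i=x]\le e^{\lambda k}g_{i,j}(x')+A(\bar qe^{-\gamma})^kU(i+k,j).$$
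Fix $k\ge1$ with $Ae^{-\delta k}\le\frac12$, and let $u,v$ denote $U,V$ divided by $\beta^{j-i}$. Then $u(i,j)\le e^{\bar\lambda k}v(i,j)+\frac12u(i+k,j)$. When $j-i<k$, the first term alone is an upper bound. Iterating,
$$u(i,j)\le e^{\bar\lambda k}\sum_{n\ge0:\ i+nk\le j}2^{-n}v(i+nk,j).\tag3$$

Choose $\ell_0$ with $e^{\delta\ell_0}>2e^{\bar\lambda k}$. Since $u(j-\ell,j)\ge e^{\delta\ell}$ and $v(j,j)=1$, Eq. (3) yields, for each $j>\ell$, some $j'\in[j-\ell,j)$ with $v(j',j)>1$.

The function $v$ is supermultiplicative: $v(i,j)\ge v(i,j')v(j',j)$. Remove such intervals from the right end of $(i,j]$ until fewer than $\ell$ steps remain. This shows that $v(i,j)\ge e^{-\bar\lambda\ell}$ for all $i\le j$. Therefore
$$v(i+nk,j)\le v(i,j)/v(i,i+nk)\le e^{\bar\lambda\ell}v(i,j).$$
Substituting in (3) proves the claim with $K(\ell)=2e^{\bar\lambda(k+\ell)}$. ∎

Fix $\ell\ge\ell_0$ with $e^{\delta\ell}\ge3K(\ell_0)$, and let $K=K(\ell)$. We call $\lambda\in[0,\bar\lambda]$ *stable* if $U(i,j)\le KV(i,j)$ for all $i\le j$. Every $\lambda\le\lambda_*$ is stable.

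Write $Z_I(z)=\mathbb Ee^{-zR_I}$ and $Z=Z_{[1,H]}$, and denote the Chernoff bound by
$$M_\lambda(y)=e^{\lambda y}Z(\lambda)\ge F(y).$$
Let $P_\lambda$ be the trajectory law reweighted by $e^{-\lambda R}/Z(\lambda)$, and let $\mu(\lambda)$ be the mean of $R$ under it. Define
$$J(\lambda)=\mathrm{KL}(P_\lambda\|P_0)=-\log M_\lambda(\mu(\lambda)),\qquad\alpha_*=e^{-J(\lambda_*)}.$$
The next two propositions are proved in Appendix B.

**Proposition 2.** *If $e^{-2BH}\le F(y)\le\frac14$, then the density $f$ of $R$ satisfies $cF(y)/\sqrt H\le f(y)\le CF(y)$. Consequently, $\nu-\Phi\le C\sqrt H$.*

**Proposition 3.** *We have $\alpha_*\le e^{-cH}$, and the following hold.*

*(a) If $\alpha\ge\alpha_*$, then $N^*\le C\sqrt H$. More precisely, $M_\lambda(\nu)\le C\alpha\sqrt H$ for some multiple $\lambda\le\lambda_*$ of $1/H$ with $H^{-1/2}\le\lambda\le C\sqrt{\log(1/\alpha)/H}$.*

*(b) If $\alpha\le\alpha_*e^{-\sigma H}$ with $0<\sigma\le1$, then $N^*\ge e^{c\sigma^2H-C\sqrt H}$.*

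## 3 An Optimal Gradient Estimation Algorithm

Let $G=(F,S,T)$, $h=\varepsilon/(10H)$, and $\zeta=h/H$. Our two estimators share one outer loop.

> **Algorithm 1:** `TiltCVaR`
>
> 1. **Given:** a level $\alpha$, an accuracy $\varepsilon$, and a failure probability $p$.
> 2. Keep each multiple $\lambda\in[0,\bar\lambda]$ of $1/H$ for which the sample mean of $e^{-\lambda R_{(j-\ell,j]}}$ is at least $2e^{-(\gamma+\delta)\ell}$ for all $\ell<j\le H$.
> 3. For each kept $\lambda$, compute $\tilde Z(\lambda)$ within a factor 2 of $Z(\lambda)$.
> 4. For $y'=0,h,2h,\dots$, compute an estimate $\hat G(y')$, using the kept $\lambda$ that minimizes $e^{\lambda y'}\tilde Z(\lambda)$. Stop when $\hat F(y')>(1-\zeta)\alpha$, and set $y=y'-h$.
> 5. **Return:** $y-\hat S(y)/\alpha$ and $-\hat T(y)/\alpha$.

With $C\log(H/p)$ trajectories, all the means in Step 2 are accurate to $e^{-(\gamma+\delta)\ell}$ with probability at least $1-p/3$. Every kept $\lambda$ is then stable, since $U(j-\ell,j)\ge Z_{(j-\ell,j]}(\lambda)$. Every grid point $\lambda\le\lambda_*$ is kept, since $Z_{(j-\ell,j]}(\lambda)\ge e^{-\gamma\ell}/K(\ell_0)$.

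In Step 4 it suffices to have, at each queried point,
$$\|\hat G(y')-G(y')\|\le\tfrac12\zeta\max\{\alpha,F(y')\}.\tag4$$
Indeed, (4) implies $F(y)<\alpha$ and $F(y+h)\ge(1-2\zeta)\alpha$. Proposition 2 then gives $\nu-2h\le y<\nu$. On $[0,\nu]$, the functions $y-S(y)/\alpha$ and $T(y)/\alpha$ are $1$-Lipschitz and $H$-Lipschitz, respectively. By (2), both outputs have error at most $\varepsilon$. Only points $y'\le\nu+h$ are queried.

We use the following form of Bernstein's inequality in Hilbert space (Pinelis 1994). If a random vector has norm at most $b$ and second moment at most $s^2$, then with probability at least $1-p$ the average of $k$ independent copies is within $O\big(s\sqrt{\log(2/p)/k}+b\log(2/p)/k\big)$ of its mean.

### 3.1 Estimation with Restarts

**Theorem 4.** *Let Assumptions 1–3 hold. There is an implementation of `TiltCVaR` that, with probability at least $1-p$, returns $\Phi$ and $\nabla\Phi$ to accuracy $\varepsilon$ within $C\,N^*\,\mathrm{poly}(H,1/\varepsilon,\log(1/p))$ simulator calls. The degree of the polynomial is an absolute constant.*

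*Proof.* Fix a stable $\lambda$. A *run* starts with $n$ independent particles at time 1. Each particle at time $t+1$ independently picks a parent with probability proportional to $e^{-\lambda r_t}$, and extends the parent's trajectory by one call. Let $\langle\cdot\rangle_t$ denote the average over the particles at time $t$, and define
$$\mathcal Z(\varphi)=\langle e^{-\lambda r_H}\varphi\rangle_H\prod_{t<H}\langle e^{-\lambda r_t}\rangle_t.$$
Conditioning successively on generations $H-1,\dots,1$ gives $\mathbb E\mathcal Z(\varphi)=\mathbb E[e^{-\lambda R}\varphi]$ for every bounded function $\varphi$ of the trajectory.

The sequence
$$\Xi_t=\langle e^{-\lambda r_t}g_{t,H}(X_t)\rangle_t\prod_{i<t}\langle e^{-\lambda r_i}\rangle_i$$
is a martingale from $\Xi_0=Z(\lambda)$ to $\Xi_H=\mathcal Z(1)$. Given the past, $\Xi_{t+1}/\Xi_t$ is an average of $n$ i.i.d. variables of mean one. By stability, these lie in $[0,Ke^{\bar\lambda}]$. Hoeffding's inequality with tolerance $1/(2H)$ gives
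$$\Pr\big(\mathcal Z(1)\notin[Z(\lambda)/2,\,2Z(\lambda)]\big)\le2He^{-cn/H^2}.\tag5$$
Take $n=\lceil CH^2(H+\log(1/(\varepsilon p)))\rceil$. One run for each $\lambda$ implements Step 3.

For Step 4 at a point $y$, use
$$\varphi=e^{\lambda R}\big(\mathbf 1_{R\le y},\ (y-R)^+,\ (y-R)^+\Psi\big).$$
Then $\mathcal Z(\varphi)$ is unbiased for $G(y)$. Its first coordinate lies in $[0,e^{\lambda y}\mathcal Z(1)]$, and its norm is at most $3H^2$ times that coordinate.

Replace $\mathcal Z(\varphi)$ by zero whenever its first coordinate exceeds $b=4e^{\lambda y}\tilde Z(\lambda)$. Since $\mathcal Z(1)\le1$, Eq. (5) bounds the resulting bias by $\zeta\alpha/4$. The truncated vector has norm at most $3H^2b$ and second moment at most $9H^4bF(y)$. Averaging
$$CH^4\zeta^{-2}(1+b/\alpha)\log(H/(\varepsilon p))$$
runs at each point therefore gives (4) at all of them, with probability at least $1-p/3$.

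Finally, round the minimizer in (1) down to the grid. This increases the Chernoff bound by at most a factor $e$, and the resulting tilt is kept. Hence $b\le C\alpha N^*$ for all $y\le\nu+h$. ∎

### 3.2 Estimation from Ordinary Trajectories

For $\alpha\ge\alpha_*$, the tail can be reconstructed from short windows of ordinary trajectories. Define
$$Y_I(z)=\mathbb E\Big[e^{-zR_I}\sum_{t\in I}\psi_t\Big],\qquad Y=Y_{[1,H]},$$
and let $\hat Z_I,\hat Y_I$ be the sample means corresponding to $Z_I,Y_I$. For a window length $m$, put $I_t=[t,\min\{t+m-1,H\}]$ and $I_t'=I_t\setminus\{t\}$. Set
$$\hat Z=\prod_{t=1}^H\frac{\hat Z_{I_t}}{\hat Z_{I_t'}},\qquad\hat Y=\hat Z\sum_{t=1}^H\left(\frac{\hat Y_{I_t}}{\hat Z_{I_t}}-\frac{\hat Y_{I_t'}}{\hat Z_{I_t'}}\right).\tag6$$
We take $m=O(\log(H/\varepsilon))$ and substitute (6) in the Laplace inversion formula
$$G(y)=\frac1{2\pi}\int_{\mathbb R}e^{zy}\left(\frac{Z(z)}z,\frac{Z(z)}{z^2},\frac{Y(z)}{z^2}\right)du,\qquad z=\lambda+\mathrm iu,\quad\lambda>0.\tag7$$
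The details, and the proof of the next theorem, are in Appendix C.

**Theorem 5.** *Let Assumptions 1–3 hold, let $\varepsilon\ge e^{-cH}$, and put $\omega=\sqrt{\log(H/(\alpha\varepsilon))/H}\le C$. There is a polynomial-time implementation of `TiltCVaR` that uses only the rewards and scores of*
$$N=C\,H^{12}\varepsilon^{-2}(H/\varepsilon)^{C\omega}\log(H/(\varepsilon p))$$
*independent trajectories. With probability at least $1-p$:*

*(a) it either abstains, or returns $\Phi$ and $\nabla\Phi$ to accuracy $\varepsilon$;*

*(b) it does not abstain if $\alpha\ge\alpha_*$.*

Thus the user need not know $\alpha_*$. When $\alpha$ is exponentially small and $1/\varepsilon,1/p$ are polynomial in $H$, the data contain no tail trajectory, except with exponentially small probability.

## 4 A Matching Lower Bound

An estimator of $\Phi$, or of $\nabla\Phi$, may abstain. We call it *$\varepsilon$-reliable for $(A,\gamma,D)$* if, on every instance satisfying Assumptions 1–3 with these constants, it returns an answer with error above $\varepsilon$ with probability at most $0.1$.

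**Theorem 6.** *For every $\sigma>0$ there are $D'\ge D$, $\sigma'>0$, and $H_0$, depending only on $\sigma,A,\gamma,D,B$, with the following property. Let $\mathcal M$ be any time-homogeneous MDP with a stationary policy that satisfies Assumptions 1–3, with $H\ge H_0$ and $N^*\ge e^{\sigma H}$. Suppose that an estimator of $\Phi$, or of $\nabla\Phi$, is $\sigma'H$-reliable for $(A+1,\gamma,D')$, and answers on $\mathcal M$ within $n$ calls with probability at least $0.9$. Then*
$$n\ge N^*e^{-\sigma H}.$$

The proof is in Appendix D. The estimator may be designed with full knowledge of $\mathcal M$. Conversely, the algorithm of Theorem 4, run with the constants $(A+1,\gamma,D')$, is reliable for this class and costs $N^*\mathrm{poly}(H)$ on $\mathcal M$. Formula (1) therefore gives the optimal exponential rate for each instance.

## 5 CVaR Optimization

**Theorem 7.** *(a) Let Assumptions 1–3 hold for all $\theta$, and let $\|\nabla^2_\theta\log\pi_\theta\|\le1$. Iterate $\theta\leftarrow\theta+\hat g/(8H^3)$, where $\hat g$ is an $\varepsilon$-accurate gradient, until $\|\hat g\|<2\varepsilon$. This stops after at most $8H^4/\varepsilon^2$ updates, at a point with $\|\nabla\Phi\|\le3\varepsilon$. If $\alpha\ge\alpha_*$ at every iterate and $\varepsilon\ge e^{-cH}$, then $(H/\varepsilon)^C\log(2/p)$ ordinary trajectories suffice for success with probability $1-p$.*

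*(b) Let the action set $\mathcal A$ be finite, with $|\mathcal A|\ge2$. Let $\Pi$ be a finite class of Markov policies, each satisfying Assumptions 1–2 and $\alpha\ge\alpha_*$, and let $\varepsilon\ge e^{-cH}$. Then $(H/\varepsilon)^{C\log|\mathcal A|}\log(2|\Pi|/p)$ trajectories of the uniformly random policy suffice to find, with probability $1-p$, a policy whose CVaR is within $2\varepsilon$ of the best in $\Pi$.*

By Proposition 3, the conditions on $\alpha_*$ hold for all policies at once when $\alpha\ge e^{-cH}$.

*Proof.* (a) For $\|d\|\le1/H$, the trajectory likelihood ratio between $\theta+d$ and $\theta$ is within $2H^2\|d\|^2$ of $1+\langle d,\Psi\rangle$. Evaluate the Rockafellar–Uryasev objective for $\theta+d$ at the old quantile. Since $S(\nu)\le\alpha H$,
$$\Phi(\theta+d)\ge\Phi(\theta)+\langle\nabla\Phi(\theta),d\rangle-2H^3\|d\|^2.$$
Our steps have norm at most $1/H$, because $\|\nabla\Phi\|\le H^2$. Each one gains at least $\|\hat g\|^2/(32H^3)\ge\varepsilon^2/(8H^3)$, and $0\le\Phi\le H$. The sample bound follows from Theorem 5 and a union bound.

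(b) To estimate $\Phi$, Appendix C needs only polynomially many values $Z_I(z)$ with $|I|\le m$, each to accuracy $\eta=(\varepsilon/H)^C$. For $I=[i,j]$ and $\pi\in\Pi$, weight $e^{-zR_I}$ by
$$\prod_{t=\max\{1,i-k\}}^j|\mathcal A|\,\pi(a_t|s_t).$$
By Assumption 1, the bias is at most $2Ae^{-\gamma k}$, which is below $\eta/2$ for some $k=O(\log(H/\varepsilon))$. The weight is at most $|\mathcal A|^{k+m}$. Apply Hoeffding's inequality with a union bound, and return the policy with the largest estimated CVaR. ∎

## 6 Conclusion and Future Work

In a uniformly mixing MDP, the sampling cost of the CVaR and its gradient is given by formula (1). It is polynomial down to an exponentially small level, and in that range ordinary trajectories are enough.

Our constants and polynomial factors are large, and we have not tested the estimators empirically. The lower bound concerns estimation in time-homogeneous problems, and Theorem 7(a) guarantees only stationarity. We have not determined the cost below $\alpha_*$ without restarts, or the corresponding formula for systems, such as queues, that do not mix uniformly.

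## A Properties of the Tilted Chain

We first fix $\bar\lambda$. Let $r$ have a density bounded by $D$, let $W=e^{-\lambda r}/\mathbb Ee^{-\lambda r}$, and let $L>1$. Under the tilted law, $\{W\le\frac14\}$ has probability at most $\frac14$, and $\{\frac14<W\le L\}$ has probability at most $LD\log(4L)/\lambda$. For large $\lambda$, it follows that $\mathbb E[W\log W]\ge\frac12\log L-1$. We choose $\bar\lambda\ge De^\gamma$ so that this relative entropy is at least $2B+1$ at $\lambda=\bar\lambda$, for every such $r$.

For a real unit vector $d$ and complex $z,w$, define
$$\tilde q_t=\mathbb E[e^{-zr_t}|X_t]\,(1+w\langle d,\psi_t\rangle),\qquad W_I=\mathbb E\prod_{t\in I}\tilde q_t,\qquad\Gamma_{i,j}=\frac{W_{[i,j]}}{W_{(i,j]}}.$$
At $w=0$ we have $W_I=Z_I(z)$ and $\partial_wW_I=\langle d,Y_I(z)\rangle$.

**Lemma 8.** *There is a constant $\delta_0\in(0,1)$ such that the following holds for every stable $\lambda$. On the set $|z-\lambda|,|w|<2\delta_0$, all $W_I$ are nonzero, the functions $\log\Gamma_{i,j}$ are analytic, and*
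$$|\log\Gamma_{i,j}|\le C,\qquad|\log\Gamma_{i,j}-\log\Gamma_{i,H}|\le Ce^{-c(j-i)}.$$
*If also $\operatorname{Re}z\ge0$, then $|Z_I(z)|\ge e^{-C|z||I|}$.*

*Proof.* Write $h_t=g_{t,H}$. Under $P_\lambda$ the path is Markov, with kernels
$$Q_{i,j}u=h_i^{-1}\,\mathbb E[q_{i+1}\cdots q_j\,h_j\,u(X_j)\mid X_i].$$
By stability, $Q_{i,i+k}$ dominates $e^{-\bar\lambda k}K^{-1}$ times the original $k$-step kernel. If $Ae^{-\gamma k}\le\frac12$, any two of its rows therefore have a common part of mass $c$.

Put $\kappa=1/(100K)$. It follows that there is a constant $b$ such that the rows of $Q_{i,j}$ are within $\kappa$ in total variation whenever $j-i\ge b$. Write $\tilde q_t=q_t(1+e_t)$, and choose $\delta_0$ so that $(1+\sup|e_t|)^{2b}-1\le\kappa$. Define
$$\mathcal T_{i,j}u=\mathbb E_\lambda\Big[u(X_j)\prod_{i<t\le j}(1+e_t)\,\Big|\,X_i\Big],\qquad\tilde g_{i,j}=\mathbb E\Big[\prod_{i<t\le j}\tilde q_t\,\Big|\,X_i\Big]=h_i\,\mathcal T_{i,j}(1/h_j).$$

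For a block of length between $b$ and $2b$, we have $\|\mathcal T-Q\|_\infty\le\kappa$. With $\operatorname{diam}u=\sup_{x,x'}|u(x)-u(x')|$, this gives
$$\operatorname{diam}\mathcal Tu\le\kappa\operatorname{diam}u+2\kappa\|u\|_\infty.$$
Fix a point $x_0$, let $\bar{\mathcal T}u=\mathcal Tu/\mathcal Tu(x_0)$, and let $\mathcal C=\{u:\|u-1\|_\infty\le0.1\}$.

- If $1\le u\le K$, then $\operatorname{diam}\mathcal Tu\le0.03$ and $|\mathcal Tu|\ge0.99$, so $\bar{\mathcal T}u\in\mathcal C$.
- If $u\in\mathcal C$, then $\operatorname{diam}\mathcal Tu\le2.4\kappa$ and $|\mathcal Tu|\ge0.88$, so $\bar{\mathcal T}u\in\mathcal C$.
- Writing $\bar{\mathcal T}u-1=(\mathcal Tu-\mathcal Tu(x_0))/\mathcal Tu(x_0)$ shows that $\bar{\mathcal T}$ is Lipschitz on $\mathcal C$, with constant at most $4\kappa/0.88+2.4\kappa(1+\kappa)/0.88^2<\frac12$.

For $j-i\ge b$, split $(i,j]$ from the left into blocks of length $b$, with a last block of length in $[b,2b)$. A multiple of $1/h_j$ takes values in $[1,K]$. Hence $\tilde g_{i,j}$ is a nonzero multiple of $h_iu_{i,j}$ for some $u_{i,j}\in\mathcal C$. The splittings for $j$ and $H$ share their first $\lfloor(j-i)/b\rfloor-1$ blocks, so
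$$\|u_{i,j}-u_{i,H}\|_\infty\le Ce^{-c(j-i)}.$$
For $j-i<b$, we have directly $\tilde g_{i,j}=g_{i,j}u_{i,j}$ with $u_{i,j}\in\mathcal C$.

In both cases $W_{(i,j]}=\mathbb E\tilde g_{i,j}\ne0$, and
$$\Gamma_{i,j}=\frac{\mathbb E'[q_i(1+e_i)u_{i,j}]}{\mathbb E'[u_{i,j}]},$$
where $\mathbb E'$ reweights the law of $X_i$ by $h_i$ or by $g_{i,j}$, respectively. Thus $|\Gamma_{i,j}/\mathbb E'q_i-1|\le\frac14$, with $\mathbb E'q_i\in[e^{-\bar\lambda},1]$. Both bounds on the principal logarithms follow.

If $w=0$ and $\operatorname{Re}z\ge0$, then $|\tilde q_i-1|\le|z|$, so $|\Gamma_{i,j}-1|\le2|z|$. Together with $|\Gamma_{i,j}|\ge c$, this gives $|\Gamma_{i,j}|\ge e^{-C|z|}$. Multiplying over $i\in I$, with $j=\max I$, proves the last claim. ∎

**Lemma 9.** *Let $\lambda$ be stable.*

*(a) There is a function $\chi(u)\le e^{-cH\min\{u^2,1\}}$ such that*
$$|Z(\lambda+\mathrm iu)|\le Z(\lambda)\chi(u),\qquad\|Y(\lambda+\mathrm iu)\|\le HZ(\lambda)\chi(u),$$
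*and $\int_{|u|>u_0}\chi\le Ce^{-cHu_0^2}$ for $0\le u_0\le1$.*

*(b) The variance of $R$ under $P_\lambda$ lies in $[cH,CH]$. Its density $f_\lambda=f/M_\lambda$ is uniformly within $CH^{-7/10}$ of the Gaussian density with the same mean and variance.*

*Proof.* (a) Under $P_\lambda$, the rewards are independent given the path, with densities at most $D_1=De^{\bar\lambda}$. Let $\chi_t$ be their conditional characteristic functions, and put $\chi=\mathbb E_\lambda\prod_t|\chi_t|$. The bounds on $Z$ and $Y$ are immediate.

For $u\ne0$, let $a=\min\{|u|,1\}/(16D_1)$. For any $r'$, the set of $r\in[0,1]$ for which $u(r-r')$ is within $a$ of $2\pi\mathbb Z$ has length at most $1/(2D_1)$. Taking $r,r'$ to be independent copies of the reward,
$$1-|\chi_t(u)|^2=\mathbb E[1-\cos u(r-r')]\ge c\min\{u^2,1\}.$$
This proves the pointwise bound. For the integral, apply it to $H-2$ factors, and use Plancherel's theorem to get $\int|\chi_1\chi_2|\le2\pi D_1$.

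(b) The conditional variances sum to at least $cH$. Since $\log Z=\sum_i\log\Gamma_{i,H}$, Lemma 8 and Cauchy's estimate bound its second and third derivatives by $CH$ on $|z-\lambda|\le\delta_0$. This bounds the variance from above. It also shows that, for $|u|\le H^{-2/5}$, the characteristic function equals the Gaussian one times $1+O(H^{-1/5})$. Fourier inversion, with (a) for the remaining frequencies, proves the claim. ∎

In particular, $f_\lambda\le C/\sqrt H$ everywhere, and $f_\lambda\ge c/\sqrt H$ within any fixed multiple of $\sqrt H$ of $\mu(\lambda)$.

## B Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Conditioning on the path $X$ gives an instance with a single state, for which every $\lambda\le\bar\lambda$ is stable. We mark its quantities by a superscript $X$ and apply Lemma 9 to it. There are three cases.

1. Suppose that $\mu^X(\lambda)=y$ for some $\lambda\in[0,\bar\lambda]$, and let $M=M^X_\lambda(y)$. Then $f^X$ is of order $M/\sqrt H$ on $[y-1,y]$, and $F^X(y)\le M$. Hence $cF^X(y)/\sqrt H\le f^X(y)\le CF^X(y)$.
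2. Suppose that $\mu^X(\bar\lambda)>y$. Then $F^X(y)$ and $f^X(y)$ are at most $M^X_{\bar\lambda}(y)\le e^{-J^X(\bar\lambda)}\le e^{-(2B+1)H}$.
3. Suppose that $\mu^X(0)<y$. Then $F^X(y)\ge c$ and $f^X(y)\le C$.

Averaging over $X$ gives $f(y)\le CF(y)$. For the lower bound, it remains to show that the third case has probability at most $C\sqrt Hf(y)$.

By Assumption 1, the Doob martingale of $\mu^X(0)=\sum_t\mathbb E[r_t|X_t]$ has increments bounded by $C$. It starts at $\mathbb ER$, which exceeds $y$ by Lemma 9(b), since $F(y)\le\frac14$. When it first drops below $y$, it is within $C$ of $y$. Chebyshev's inequality, applied from that time, gives
$$\Pr(\mu^X(0)<y)\le2\Pr(|\mu^X(0)-y|\le C\sqrt H).$$
On the latter event $f^X(y)\ge c/\sqrt H$, as required.

Finally, $\nu-\Phi=\alpha^{-1}\int_0^\nu F$. The region where $F<\alpha/H$ contributes at most 1. The rest contributes at most $C\sqrt H$, since $F\le C\sqrt Hf$ there. ∎

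*Proof of Proposition 3.* On $[0,\lambda_*]$ we have $-\mu'\in[cH,CH]$ and $J'=-\lambda\mu'$. Thus $J(\lambda)\ge c\lambda^2H$, and $\alpha_*\le e^{-cH}$ because $\lambda_*\ge\gamma$.

(a) The Chernoff bound gives $F(\mu(\lambda_*))\le\alpha_*\le\alpha$, so $\mu(\lambda_*)\le\nu<\mu(0)$. Choose $\lambda_0\le\lambda_*$ with $\mu(\lambda_0)=\nu$. Then $\alpha\le e^{-J(\lambda_0)}$, which gives $\lambda_0\le C\sqrt{\log(1/\alpha)/H}$.

Take a grid point $\lambda\in[H^{-1/2},\lambda_*]$ within $2H^{-1/2}$ of $\lambda_0$. Then $|\mu(\lambda)-\nu|\le C\sqrt H$, and
$$\alpha\ge\int_{\nu-1}^\nu M_\lambda f_\lambda\ge cM_\lambda(\nu)/\sqrt H.$$

(b) For $\lambda\in[\gamma,\lambda_*]$, Lemma 9(b) gives $F(\mu(\lambda)+\sqrt H)\ge ce^{-J(\lambda)+\lambda\sqrt H/2}>e^{-J(\lambda)}\ge\alpha_*$. Therefore
$$\alpha\le\alpha_*\quad\Longrightarrow\quad\nu\le\mu(\lambda)+\sqrt H\quad\text{for all }\lambda\in[\gamma,\lambda_*].\tag8$$
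As $\mu$ is decreasing, $\partial_\lambda\log M_\lambda(\nu)=\nu-\mu(\lambda)\le\sqrt H$ on $[0,\lambda_*]$. Hence $N^*\ge e^{-C\sqrt H}M_{\lambda_*}(\nu)/\alpha$.

Put $d=\mu(\lambda_*)-\nu$. If $d\le\sigma H/(2\bar\lambda)$, then $M_{\lambda_*}(\nu)=\alpha_*e^{-\lambda_*d}\ge\alpha e^{\sigma H/2}$. Otherwise, for $0\le s\le\delta_0$,
$$\alpha\le M_{\lambda_*+s}(\nu)\le M_{\lambda_*}(\nu)\,e^{-sd+Cs^2H}.$$
Taking $s=c\sigma$ completes the proof. ∎

## C Proof of Theorem 5

Set
$$\xi=\zeta/H^4,\qquad m=\lceil C\log(1/\xi)\rceil,\qquad u_0=C\sqrt{\log(1/\xi)/H},\qquad\Delta=\xi/H^3.$$
The condition $\varepsilon\ge e^{-cH}$ ensures that $u_0\le\delta_0$.

We restrict the grid of tilts to $H^{-1/2}\le\lambda\le C\sqrt{\log(1/\alpha)/H}$, and take $\tilde Z=\hat Z$. In (7) we substitute (6), and replace the integral by its Riemann sum over $u\in\Delta\mathbb Z\cap[-u_0,u_0]$. The algorithm abstains if it reaches a point $y$ at which no kept tilt satisfies $e^{\lambda y}\hat Z(\lambda)\le\alpha H$.

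Only polynomially many points $z$ are used, and all satisfy $|z|\le C\omega$. Put $\eta=\xi e^{-C\omega m}$. With $N$ trajectories, the following bounds hold with probability at least $1-p$, for all these $z$ and all $|I|\le m$:
$$|\hat Z_I-Z_I|\le\eta,\qquad\|\hat Y_I-Y_I\|\le m\eta.$$
This event also gives the accuracy needed in Step 2, and we work on it from now on.

Let $\lambda$ be kept. Lemma 8 and Cauchy's estimate in $w$ give $|Z_I|\ge\eta/\xi$ and $\|Y_I/Z_I\|\le Cm$. Each factor in (6) therefore has relative sampling error $O(\xi)$, and each summand has error $O(m\xi)$.

With exact expectations, (6) amounts to replacing $\Gamma_{t,H}$ by $\Gamma_{t,\max I_t}$ in the identity $W_{[1,H]}=\prod_t\Gamma_{t,H}$. By Lemma 8, this changes $\log W_{[1,H]}$ and its $w$-derivative at zero by at most $CHe^{-cm}\le\xi$. Altogether,
$$|\hat Z-Z|\le CH\xi|Z|,\qquad\|\hat Y-Y\|\le CH^2\xi|Z|.\tag9$$

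Divide (7) by $M_\lambda(y)$, where $0\le y\le H+1$, and note that $|z|^{-1},|z|^{-2}\le H$. There are three errors.

- By Lemma 9(a), discarding $|u|>u_0$ costs at most $CH^2e^{-cHu_0^2}\le\xi$.
- The exact integrand has derivative at most $CH^3$, so the Riemann sum costs at most $C\xi$.
- By (9) and Lemma 9(a), the substitution costs at most $CH^3\xi\,\Delta\sum_ue^{-cHu^2}\le CH^{5/2}\xi$.

Hence $\|\hat G(y)-G(y)\|\le C\zeta H^{-3/2}M_\lambda(y)$. Unless the algorithm abstains, $M_\lambda(y)\le2\alpha H$, and (4) follows. This proves (a).

If $\alpha\ge\alpha_*$, the tilt of Proposition 3(a) is kept. It satisfies $e^{\lambda y}\hat Z(\lambda)\le C\alpha\sqrt H\le\alpha H$ for all $y\le\nu+h$, which proves (b). ∎

## D Proof of Theorem 6

We add to $\mathcal M$ a regime that is too rare to be found, but that changes both the CVaR and its gradient.

**Choice of tilt.** By homogeneity, $U(i,i+k)=U_k$ and $V(i,i+k)=V_k$ are defined for all $k$. Since $U_k$ is submultiplicative, the limit $\Lambda(\lambda)=-\lim_kk^{-1}\log U_k$ exists, and $U_k\ge e^{-k\Lambda(\lambda)}$. The function $\Lambda$ is 1-Lipschitz and satisfies $\log(\lambda/D)\le\Lambda(\lambda)\le\lambda$.

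Fix $\lambda$ with $\Lambda(\lambda)=\gamma$. Then $\gamma\le\lambda\le\lambda_*$. Supermultiplicativity gives $V_k\le e^{-\gamma k}$, and stability gives $U_k\le KV_k$. Thus, for every interval $I$,
$$ce^{-\gamma|I|}\le Z_I(\lambda)\le Ce^{-\gamma|I|}.\tag{10}$$

Since $N^*\ge e^{\sigma H}$, Proposition 3(a) implies $\alpha<\alpha_*$, so (8) applies. Also, the Chernoff bound at tilt $H/\nu$ gives $\alpha\le(eD\nu/H)^H$, so $\nu\ge He^{-B-1}/D$. Define
$$\sigma_1=\min\Big\{\frac\sigma{4\bar\lambda},\frac{e^{-B-1}}D\Big\},\qquad b=\frac{\sigma_1}8,\qquad y=\nu-\sigma_1H,\qquad p_0=\alpha e^{\gamma H-\lambda\nu+\sigma H/2}.$$
For large $H$ we have $0\le y\le\mu(\lambda)$. By (1) and (10),
$$p_0\le Ce^{\sigma H/2}/N^*<1.\tag{11}$$

**Construction.** Add a flag in $\{0,+,-\}$ to the state, identifying the states that have flag 0 with those of $\mathcal M$. In the instance $\mathcal M_\pm$, the flag starts at $\pm$ with probability $p_0$, and at 0 otherwise. A nonzero flag survives each step with probability $e^{-\gamma}$, and otherwise becomes 0 permanently. The pair $X_t$ evolves as in $\mathcal M$, independently of the flag.

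Let $\theta$ be the parameter at which the estimate is required. In a flagged state, the policy with parameter $\theta'$ draws $a_t$ from the fixed policy $\pi_\theta$. It also draws a sign $\kappa_t\in\{-1,1\}$, with probability proportional to $\exp(\pm(\theta_1'-\theta_1)\kappa_t/2)$. At $\theta'=\theta$ the sign is fair, and the score is $\pm\kappa_t/2$ in the first coordinate and zero elsewhere. The reward in a flagged state is uniform on $[0,b]$ if $\kappa_t=-1$, and on $[b,2b]$ otherwise.

Both instances satisfy the assumptions with $(A+1,\gamma,D')$, where $D'=1/b$. Their returns $R'$ have the same law, with quantile $\nu'$ and CVaR $\Phi'$. Let $\tau$ be the number of flagged steps, and couple the rewards after time $\tau$ with those of $\mathcal M$.

**The CVaR changes.** Let $\mu_k=-\partial_\lambda\log Z_{(k,H]}(\lambda)$. This is the mean of $R_{(k,H]}$ under the tilt $e^{-\lambda R_{(k,H]}}$, with $\mu_0=\mu(\lambda)$ and $\mu_H=0$. By Lemma 8 and Cauchy's estimate, $|\mu_k-\mu_{k+1}|\le C$, and the corresponding variances are at most $CH$.

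Choose $k$ with $|\mu_k-y|\le C$. Chebyshev's inequality under this tilt, together with (10), gives
$$\Pr(R_{(k,H]}\le y+C\sqrt H)\ge e^{-\gamma(H-k)+\lambda y-C\sqrt H}.$$
The independent event $\{\tau\ge k\}$ has probability at least $p_0e^{-\gamma k}$, and on it $R'\le R_{(k,H]}+2bH$. Therefore
$$\Pr(R'\le y+2bH+C\sqrt H)\ge\alpha\,e^{\sigma H/2-\lambda\sigma_1H-C\sqrt H}\ge\alpha.$$
For large $H$ this gives $\nu'\le\nu-\sigma_1H/2$. By Proposition 2,
$$\Phi'\le\nu'\le\Phi-\sigma_1H/4.\tag{12}$$

**The gradients differ.** Changing one flagged sign from $-1$ to $1$ adds $b$ to the return. Conditioning on everything else,
$$-\mathbb E[(\nu'-R')^+\kappa_t\mathbf 1_{t\le\tau}]\ge\frac b2\Pr(t\le\tau,\ R'\le\nu'-b).$$
Summing over $t$ and using (2),
$$\|\nabla\Phi_+-\nabla\Phi_-\|\ge\frac b{2\alpha}\,\mathbb E[\tau\mathbf 1_{R'\le\nu'-b}].$$

The upper bound in Proposition 2, applied to $\mathcal M_+$, gives $\Pr(R'\le\nu'-b)\ge c_\sigma\alpha$, where $c_\sigma>0$ may also depend on $\sigma$. Since $R\le R'+\tau$, the lower bound in Proposition 2, applied to $\mathcal M$, gives
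$$\Pr(R'\le\nu',\ \tau<\sigma_1H/4)\le F(\nu-\sigma_1H/4)\le\alpha/H.$$
For large $H$ we conclude that
$$\|\nabla\Phi_+-\nabla\Phi_-\|\ge c_\sigma b\sigma_1H/16.\tag{13}$$

**The change cannot be detected.** Choose $\sigma'$ so that $2\sigma'H$ is smaller than the gaps in (12) and (13). The first $n$ calls on $\mathcal M$ and on $\mathcal M_\pm$ can be coupled to agree unless some initial draw is flagged. This has probability at most $np_0$.

An estimator of $\Phi$ answers accurately on $\mathcal M$ within $n$ calls with probability at least $0.8$. By (12), such an answer is wrong for $\mathcal M_+$. Reliability gives $0.8-np_0\le0.1$.

By (13), any answer of a gradient estimator is wrong for at least one of $\mathcal M_\pm$. For one of the two signs, reliability gives $0.45-np_0\le0.1$.

In both cases $n\ge0.35/p_0$. By (11), this is at least $N^*e^{-\sigma H}$ for $H\ge H_0$. ∎
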